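\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\one}[1]{\mathbf 1[#1]}
\newcommand{\Pcs}{P_{\textnormal{cs}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}

\title{\scshape The Price of Efficient Long-Term Memory\\ in Expert Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed share predicts best when it is told which few experts are worth switching to. A Bayesian mixture over all pools of $m$ out of $N$ experts learns this at a one-off cost of at most $m\log N$ nats, but its running time is exponential in $m$. We give an algorithm that matches this mixture \emph{on every data sequence}, up to $\log\log m+O(1)$ nats per switch and a one-off cost. It runs in nearly linear time and needs no tuning. The cost per switch does not depend on the sample size, whereas earlier guarantees charge at least the full code length of every switch.

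We then prove two matching conditional lower bounds. Under a hypothesis about a planted problem, which we verify for low-degree tests, no polynomial-time strategy improves on the term $\log\log m$, not even in its leading constant. Under the planted dense subhypergraph conjecture, the best general bound on the gap between polynomial-time and minimax regret in Freund's problem with $k$ switches has order $\sqrt{km\log(N/m)}$.
\end{abstract}

\section{Introduction}

Many sources of data change their behaviour from time to time, and many of them return to behaviour they have shown before. Seasons recur, markets revisit old regimes, and a document goes back and forth between a few topics. If we consult a large panel of experts about such a source, a handful of them may take turns being right. We do not know in advance who they are. This paper asks what it costs to find out when running time is limited.

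Let $\Xi$ be a set of $N$ experts. Before each outcome $x_t$, every expert $\xi$ announces a distribution $P_\xi(\cdot|x^{t-1})$, after which we announce our own distribution $P(\cdot|x^{t-1})$. Our loss on data $x^n=x_1,\ldots,x_n$ is $-\log P(x^n)$. Nothing is assumed about the data.

Koolen and De Rooij \cite{kdr} show that many ways to combine experts amount to a prior on expert sequences (an ES-prior), which can be evaluated quickly if it is given by a small hidden Markov model (HMM). A central example is fixed share \cite{hw}. Before each outcome it draws, with probability $\alpha$, a new expert from a distribution $w$. One would like to be \emph{universal} for this model, that is, to predict almost as well as fixed share with the best parameters, whatever the data. The rate $\alpha$ can be learned in polynomial time \cite{vw,kdr}. So can $w$ in the special case $\alpha=1$, where the loss is convex in $w$ \cite{cover,kv}. To learn $w$ for $0<\alpha<1$ is the problem of long-term memory.

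Write $P_{\alpha,S}$ for fixed share with $w$ uniform on a \emph{pool} $S$ of $m$ experts. The uniform mixture $P_{\textnormal{bayes}}$ over all pools satisfies
\begin{equation}\label{eq:bayes}
-\log P_{\textnormal{bayes}}(x^n)+\log P_{\alpha,S}(x^n)~\le~\log\binom Nm
\qquad\text{for all $S$ and $x^n$,}
\end{equation}
but it has exponentially many components. Freund asked whether an efficient algorithm can at least reproduce the worst-case regret of such a mixture, with respect to the best expert sequence that makes $k$ switches within a pool. Bousquet and Warmuth \cite{bw} came close by mixing past posteriors. Koolen, Adamskiy and Warmuth \cite{kaw} explained that method in terms of sleeping experts and obtained the regret bound
\begin{equation}\label{eq:kaw}
m\log N+2k\log\frac{n-1}k+(k-m+1)\log m+2(k+1).
\end{equation}
This pays twice for the switching times. Robinson and Herbster \cite{rh} removed the second payment for the first appearance of each expert and listed the remaining gap as open. There are extensions to experts that learn \cite{kve}, to bandits \cite{zldw}, to multiple tasks \cite{hpt} and to convex optimisation \cite{abh}.

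These guarantees refer to a comparator with one fixed segmentation of the data. Even with ideal constants, such a guarantee is much weaker than \eqref{eq:bayes}. Fixed share adds up all segmentations, so it pays for a switch only to the precision that the data require. For instance, insert $L-1$ rounds on which all experts agree after each outcome. With a rescaled rate, fixed share makes the same predictions as before, but any bound obtained by counting expert sequences grows by about $k\log L$. We therefore take \eqref{eq:bayes} itself as our target.

\subsection*{Overview}

Section~\ref{sec:pool} defines the benchmarks and shows that small HMMs cannot reach them. Section~\ref{sec:cs} introduces an algorithm that we call \emph{capped share}. Our main result, Theorem~\ref{thm:main}, is that a version of it without tuning parameters satisfies
\begin{equation}\label{eq:intro}
-\log P(x^n)+\log\max_\alpha P_{\alpha,w}(x^n)
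~\le~\hat K\bigl(\log\log(2m)+10\bigr)+O\bigl(m\log(N\log n)\bigr)
\end{equation}
for all data and all $w$. Here $m$ is the size of the support of $w$, and $\hat K$ is the posterior expected number of times that the comparator draws an expert. The time per outcome is $O(N\log N\log n)$.

The term $\hat K\log\log m$ is absent from \eqref{eq:bayes}. Section~\ref{sec:limits} shows that it is the price of efficiency: under a hardness hypothesis, no polynomial-time strategy can reduce it by any constant factor (Theorem~\ref{thm:hard1}). We also determine the price of efficiency in Freund's original problem. Capped share comes within $O(\sqrt{km\log(N/m)})$ of the minimax regret (Theorem~\ref{thm:minimax}), and under the planted dense subhypergraph conjecture this bound cannot be improved beyond its constant (Theorem~\ref{thm:hard2}).

The upper bounds are unconditional. Both lower bounds are conditional. The hypothesis behind the first is formulated here, and our evidence for it is a proof that low-degree tests fail.

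Several ingredients are borrowed. The update that conserves the total weight is the specialist update \cite{fssw}, applied to long-term memory in \cite{kaw}. Our caps are inspired by strategies that secure part of a gambler's capital at a range of thresholds \cite{dawid,kvovk}. A square-root overhead similar to ours appears in the analysis of Soft-Bayes for fixed mixtures \cite{oll}. Deriving hardness of improper learning from average-case problems is an established method, see e.g.\ \cite{dls}.

\section{Learning a Pool}\label{sec:pool}

In this section we fix notation and the two benchmarks. We then explain why we have to leave the framework of HMMs.

\paragraph{Notation}
Logarithms are natural unless a base is shown, $\log^+z:=\max\{0,\log z\}$ and $[n]:=\{1,\ldots,n\}$. We write $p_t(\xi):=P_\xi(x_t|x^{t-1})$ and $P_{\xi^n}(x^n):=\prod_tp_t(\xi_t)$. We take $N\ge2$ and $n\ge3$. For a pool of size $m$ we abbreviate
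\[
A:=m\log(N/m).
\]

\paragraph{Fixed Share}
A \emph{run} of fixed share consists of draw times $1=s_1<\cdots<s_K\le n$ and an expert for each draw time, who is followed until the next one. Each $t\ge2$ is a draw time independently with probability $\alpha$, and the experts are drawn independently from $w$. The marginal probability of the data is $P_{\alpha,w}(x^n)$. We assume that it is positive, as our bounds are trivial otherwise. The prior and posterior expected numbers of draws are
\[
K_0:=1+\alpha(n-1),\qquad \hat K:=\E[K\mid x^n].
\]
If $\alpha$ maximises the likelihood for the given $w$, then $\hat K=K_0$. Indeed, the derivative of $\log P_{\alpha,w}(x^n)$ in $\alpha$ is $(\hat K-1)/\alpha-(n-\hat K)/(1-\alpha)$, and for $\alpha\in\{0,1\}$ the variable $K$ is constant.

\paragraph{Minimax Regret}
Let $\mathcal C$ be the set of sequences $\xi^n$ with at most $k$ switches and at most $m$ distinct experts. The \emph{regret} of $P$ is $\max_{\xi^n\in\mathcal C}\log(P_{\xi^n}(x^n)/P(x^n))$. Its minimax value is
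\[
V:=\log|\mathcal C|.
\]
The uniform prior on $\mathcal C$ attains this. To see that nothing does better, let the outcome space be $\Xi$ and let each expert predict its own name with certainty. Regret $R$ then requires $P(\xi^n)\ge e^{-R}$ for all $\xi^n\in\mathcal C$.

\subsection{Small HMMs Do Not Suffice}

\begin{proposition}
Let $n=JL$ with $L\ge m$, and let $k=Jm-1$. If an ES-prior $\pi$ is given by an HMM with at most $Q$ productive states at each sample size, then its worst-case regret is at least
\[
J\left(\log\frac{N!}{(N-m)!}+\log\binom{L-1}{m-1}-\log Q\right).
\]
\end{proposition}

\begin{proof}
Cut $\xi^n$ into $J$ pieces $\zeta_1,\ldots,\zeta_J$ of length $L$. Let $\pi_1$ be the law of $\zeta_1$. For $i>1$, let $\pi_i$ be the conditional law of $\zeta_i$ given the productive state at time $(i-1)L$, averaged uniformly over these states. Then $\pi(\zeta_i|\zeta_1,\ldots,\zeta_{i-1})\le Q\pi_i(\zeta_i)$.

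Now pick a pool at random, and let each piece visit its $m$ members in random order with random switching times. Each piece is then uniformly distributed on a set of size $\frac{N!}{(N-m)!}\binom{L-1}{m-1}$, so $\E[-\log\pi_i(\zeta_i)]$ is at least the logarithm of that number. For experts that predict their own names, the regret on data $\xi^n\in\mathcal C$ is $-\log\pi(\xi^n)$.
\end{proof}

Thus an HMM needs $N^{\Omega(m)}$ states to save a constant fraction of the $\log N$ that it pays per switch for naming an expert.

\section{Capped Share}\label{sec:cs}

As in \cite{kaw}, we divide the weight of each expert into an awake part, which is used for prediction, and a sleeping part, which serves as memory. In \cite{kaw} weight falls asleep at a fixed rate. Here it falls asleep when it exceeds a cap, so that no prior probability is spent on guessing the right moment. To compete with a sum over many runs we use several caps at once.

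\subsection{The Algorithm}

The parameters are a scale $\kappa>0$, \emph{caps} $\theta_1,\ldots,\theta_\Lambda\ge0$ and \emph{inflows} $\eps_t(\xi)>0$. Each expert has a weight $u_t(\xi)$ and, for each level $\ell\in[\Lambda]$, a balance $b_{t,\ell}(\xi)$. Initially $u_1(\xi)=1/N$ and $b_{0,\ell}(\xi)=0$. We omit the argument $\xi$ where possible. Round $t$ has three steps.

\begin{enumerate}
\item For each expert compute the stakes and the odds of being awake,
\[
a_{t,\ell}:=b_{t-1,\ell}+\eps_t,\qquad o_t:=\kappa\sum_\ell a_{t,\ell}.
\]
\item Predict with $\Pcs(\cdot|x^{t-1}):=\sum_\xi v_t(\xi)P_\xi(\cdot|x^{t-1})$, where $v_t$ is the distribution proportional to $u_to_t/(1+o_t)$.
\item Observe $x_t$, let $r_t(\xi):=p_t(\xi)/\Pcs(x_t|x^{t-1})$, and update
\[
u_{t+1}:=u_t\,\frac{1+o_tr_t}{1+o_t},\qquad
b_{t,\ell}:=\min\{\theta_\ell,\;a_{t,\ell}r_t\}.
\]
\end{enumerate}

All weights are positive, so $r_t$ is defined unless every expert gives $x_t$ probability zero, in which case there is nothing to prove. A round takes $O(N\Lambda)$ arithmetic operations. Since $\sum_\xi v_t(\xi)(r_t(\xi)-1)=0$, we have $\sum_\xi u_t(\xi)=1$ at all times.

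\subsection{A Loss Bound}

For a pool $S$ write $\eps_t(S):=\sum_{\xi\in S}\eps_t(\xi)$ and
\[
F_S(x^n):=\sum_{\xi^n\in S^n}P_{\xi^n}(x^n)\prod_{t=1}^n\bigl(\one{\xi_t=\xi_{t-1}}+\eps_t(\xi_t)\bigr),
\]
where the indicator is zero for $t=1$. Consider \emph{any} ES-prior on $S$ whose conditional probability of starting at $\xi$, or switching to $\xi$, at time $t$ never exceeds $\eps_t(\xi)$. Its marginal probability of the data is at most $F_S(x^n)$. The next theorem therefore compares capped share to all these priors, on all pools, at once.

\begin{theorem}\label{thm:general}
Let $\theta_\ell=2^{-\ell}$. For all data and every pool $S$ of size $m<2^\Lambda$,
\[
-\log\Pcs(x^n)+\log F_S(x^n)~\le~
\frac{(1+1/\kappa)A+(1+\kappa)\Lambda\sum_{t=1}^n\eps_t(S)}{1-m2^{-\Lambda}}.
\]
\end{theorem}

The proof rests on two lemmas. The first limits how much can spill over the caps. For each expert let
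\[
c_t:=\kappa\sum_\ell b_{t,\ell},\qquad e_t:=\log\frac{1+o_tr_t}{1+c_t}~\ge~0.
\]

\begin{lemma}\label{lem:spill}
For any caps and any pool $S$ of size $m$,
\[
\sum_{\xi\in S}\sum_{t=1}^ne_t(\xi)~\le~A+\kappa\Lambda\sum_{t=1}^n\eps_t(S).
\]
\end{lemma}

\begin{proof}
We have $e_t=\log(u_{t+1}/u_t)+\log(1+o_t)-\log(1+c_t)$. Since $c_0=0\le c_n$ and $o_t=c_{t-1}+\kappa\Lambda\eps_t$,
\[
\sum_te_t~\le~\log(Nu_{n+1})+\sum_t\log\frac{1+o_t}{1+c_{t-1}}
~\le~\log(Nu_{n+1})+\kappa\Lambda\sum_t\eps_t.
\]
The weights $u_{n+1}$ sum to at most one on $S$, so by concavity $\sum_{\xi\in S}\log(Nu_{n+1}(\xi))\le A$.
\end{proof}

The comparator keeps weights too, but it renormalises them by factors $e^{\rho_t}$ that depend on the unknown pool. The second lemma says that each level pays for all renormalisation that occurs while the comparator's weight is above its cap, whatever these factors are. Let
\[
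\eta_{t,\ell}:=\log^+(a_{t,\ell}r_t/\theta_\ell),\qquad\text{so that}\qquad a_{t,\ell}r_t=e^{\eta_{t,\ell}}b_{t,\ell}.
\]

\begin{lemma}\label{lem:compare}
Fix an expert and a level with $\theta_\ell>0$. Let $y_0=0$, and let $y_t,\rho_t\ge0$ satisfy $e^{\rho_t}y_t\le(y_{t-1}+\eps_t)r_t$ for all $t\in[n]$. Then
\[
\sum_{t=1}^n\rho_t\one{y_t\ge\theta_\ell}~\le~\sum_{t=1}^n\eta_{t,\ell}.
\]
\end{lemma}

\begin{proof}
Drop the index $\ell$. Let $\Delta_0:=0$ and $\Delta_t:=\Delta_{t-1}+\eta_t-\rho_t\one{y_t\ge\theta}$. We show by induction that $\Delta_t\ge0$ and $y_t\le e^{\Delta_t}b_t$. If both hold at time $t-1$, then
\[
y_t~\le~e^{-\rho_t}\bigl(e^{\Delta_{t-1}}b_{t-1}+\eps_t\bigr)r_t
~\le~e^{\Delta_{t-1}-\rho_t}a_tr_t
~=~e^{\Delta_{t-1}+\eta_t-\rho_t}b_t~\le~e^{\Delta_t}b_t.
\]
If $y_t<\theta$, then $\Delta_t\ge\Delta_{t-1}\ge0$. Otherwise $\theta\le y_t\le e^{\Delta_t}\theta$, and again $\Delta_t\ge0$. The lemma states that $\Delta_n\ge0$.
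\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We run the forward recursion for $F_S$, relative to our own predictions. Let $F_0:=1$ and, for $\xi\in S$, let $f_0(\xi):=0$ and
\[
f_t(\xi):=\bigl(f_{t-1}(\xi)+\eps_t(\xi)F_{t-1}\bigr)r_t(\xi),\qquad F_t:=\sum_{\xi\in S}f_t(\xi).
\]
Then $F_n=F_S(x^n)/\Pcs(x^n)$. We normalise by the running maximum $\bar F_t:=\max_{0\le s\le t}F_s$, putting
\[
y_t(\xi):=f_t(\xi)/\bar F_t\in[0,1],\qquad \rho_t:=\log(\bar F_t/\bar F_{t-1})\ge0.
\]
These sequences satisfy the condition of Lemma~\ref{lem:compare}. Moreover, $\sum_{\xi\in S}y_t(\xi)=1$ whenever $\rho_t>0$.

For every $y\in[0,1]$ we have $\sum_\ell\theta_\ell\one{y\ge\theta_\ell}\ge y-2^{-\Lambda}$. This is trivial if $y<2^{-\Lambda}$. Otherwise, let $i$ be the first level with $y\ge2^{-i}$; then $y\le2^{1-i}$ and the sum equals $2^{1-i}-2^{-\Lambda}$. Together with Lemma~\ref{lem:compare} this gives
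\begin{equation}\label{eq:layers}
(1-m2^{-\Lambda})\log\bar F_n
~\le~\sum_t\rho_t\sum_{\xi\in S}\sum_\ell\theta_\ell\one{y_t(\xi)\ge\theta_\ell}
~\le~\sum_{\xi\in S}\sum_t\sum_\ell\theta_\ell\,\eta_{t,\ell}(\xi).
\end{equation}
Next, by Jensen's inequality,
\[
e_t=\log\frac{1+\sum_\ell\kappa b_{t,\ell}e^{\eta_{t,\ell}}}{1+\sum_\ell\kappa b_{t,\ell}}
~\ge~\sum_\ell\frac{\kappa b_{t,\ell}}{1+c_t}\,\eta_{t,\ell}
~\ge~\frac\kappa{1+\kappa}\sum_\ell\theta_\ell\,\eta_{t,\ell}.
\]
The last step uses that $c_t\le\kappa$, and that $b_{t,\ell}=\theta_\ell$ whenever $\eta_{t,\ell}>0$. Substitute this in \eqref{eq:layers}, apply Lemma~\ref{lem:spill}, and use $F_n\le\bar F_n$.
\end{proof}

\subsection{Comparison to Fixed Share}

Theorem~\ref{thm:general} charges for the inflow once per level. We compensate by making the inflow $\Lambda$ times smaller, which costs only $\log\Lambda$ per draw. Suppose that $w$ is supported on $S$, that $\eps_1(\xi)\ge w(\xi)/\Lambda$, and that $\eps_t(\xi)\ge\alpha w(\xi)/\Lambda$ for $t\ge2$. Expanding the product in $F_S$ yields one term for each run of fixed share. The term for a run with $K$ draws is at least $\Lambda^{-K}$ times the joint probability of that run and the data. By Jensen's inequality,
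\begin{equation}\label{eq:jensen}
F_S(x^n)~\ge~P_{\alpha,w}(x^n)\,\E[\Lambda^{-K}\mid x^n]~\ge~P_{\alpha,w}(x^n)\,\Lambda^{-\hat K}.
\end{equation}

\begin{theorem}\label{thm:tuned}
Fix $m<N$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. With $\Lambda=\lceil\log_2(m/\delta)\rceil$ levels, capped share can be tuned so that for all data and all pools $S$ of size $m$,
\[
-\log\Pcs(x^n)+\log P_{\alpha,S}(x^n)~\le~\hat K\log\Lambda+\frac{\bigl(\sqrt A+\sqrt{K_0}\bigr)^2}{1-\delta}.
\]
\end{theorem}

\begin{proof}
Give every expert the inflows $\eps_1=1/(m\Lambda)$ and $\eps_t=\alpha/(m\Lambda)$ for $t\ge2$, so that $\Lambda\sum_t\eps_t(S)=K_0$. Combine \eqref{eq:jensen} with Theorem~\ref{thm:general} for $\kappa=\sqrt{A/K_0}$.
\end{proof}

\subsection{Learning the Parameters}

We now remove the need to know $m$ and $\alpha$, and we allow arbitrary $w$.

\begin{theorem}\label{thm:main}
There is a strategy $P$ that depends only on $N$ and $n$, uses $O(N\log N\log n)$ operations per outcome, and has the following property. For all data, all $\alpha\in[0,1]$ and every distribution $w$ on $\Xi$, with support size $m$,
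\[
-\log P(x^n)+\log P_{\alpha,w}(x^n)~\le~\hat K\log\bigl(2\log_2(2m)\bigr)+8K_0+O\bigl(m\log(N\log n)\bigr).
\]
In particular \eqref{eq:intro} holds.
\end{theorem}

\begin{proof}
Replace each expert by $I:=\lceil\log_2n\rceil+1$ copies. Copy $i\in\{0,\ldots,I-1\}$ has inflows $\eps_1=1$ and $\eps_t=2^{-i}$ for $t\ge2$. Run capped share on these $IN$ experts with $\kappa=1$ and $\theta_\ell=2^{-\ell}$, once for each power of two $\Lambda\le2\log_2(2N)$. Let $P$ be the uniform Bayesian mixture of these strategies. The running time is as stated, and the mixture adds $O(\log N)$ to the loss.

Given $\alpha$ and $w$, take the least power of two $\Lambda\ge\log_2(2m)$. Then $\Lambda\le2\log_2(2m)$ and $m2^{-\Lambda}\le1/2$. For each $\xi$ in the support of $w$, put in $S$ the copy with the smallest $2^{-i}$ that is at least $\alpha w(\xi)/\Lambda$. This value is at most $2\alpha w(\xi)/\Lambda+1/n$, so $\Lambda\sum_t\eps_t(S)\le2m\Lambda+2K_0$. By Theorem~\ref{thm:general} and \eqref{eq:jensen}, the overhead of this instance of capped share is at most
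\[
\hat K\log\Lambda+4m\log(IN/m)+8m\Lambda+8K_0.
\]
For \eqref{eq:intro}, recall that $K_0=\hat K$ at the maximum likelihood rate.
\end{proof}

\subsection{The Worst Case}

A single term of $F_S$ already gives a regret bound that pays for the switching times only once. But against a single expert sequence one level is enough, and then the cost per switch can be made to vanish altogether. We record the resulting bound because Theorem~\ref{thm:hard2} matches it.

\begin{theorem}\label{thm:minimax}
Let $2\le m\le\min\{k+1,N/2\}$ and $k\le(n-1)/2$. Capped share with one level can be tuned to have regret at most
\[
V+2\sqrt{(2k+1)A}+m+\tfrac12\log(8k)+1~=~V+O\bigl(\sqrt{kA}\bigr).
\]
\end{theorem}

\begin{proof}
Let $\beta:=k/(n-1)$ and $\alpha:=\beta m/(m-1)\le1$, so that $1-\alpha+\alpha/m=1-\beta$ and $K_0\le2k+1$. Use the cap $\theta=1-\alpha$, the inflows $\eps_1=1/m$ and $\eps_t=\alpha/m$, and $\kappa=\sqrt{A/K_0}$. Write $\lambda:=\kappa/(1+\kappa)$ and $z_t:=a_tr_t$. By concavity of the logarithm,
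\[
e_t~\ge~\log\frac{1+\kappa z_t}{1+\kappa\theta}~=~\log\frac{1-\lambda+\lambda z_t}{1-\lambda\alpha}~\ge~\lambda\log z_t+\lambda\alpha.
\]
This proves the first of the inequalities
\begin{equation}\label{eq:steps}
\log z_t\le\frac{e_t}\lambda-\alpha,\qquad
\log\frac{z_t}{a_{t+1}}\le\frac{e_t}\lambda-\alpha-\log(1-\beta).
\end{equation}
If $z_t\ge\theta$ then $a_{t+1}=1-\beta$, and the second follows from the first. Otherwise it follows from
$z_t/a_{t+1}=z_t/(z_t+\alpha/m)\le(1-\alpha)/(1-\beta)$.

Fix $\xi^n\in\mathcal C$ with $P_{\xi^n}(x^n)>0$, and a pool of size $m$ that contains its experts. On a maximal block $s,\ldots,t$ on which one expert is followed, that expert has
\[
\sum_{i=s}^t\log r_i=-\log a_s+\sum_{i=s}^{t-1}\log\frac{z_i}{a_{i+1}}+\log z_t,
\qquad a_s\ge\eps_s.
\]
Apply \eqref{eq:steps}, sum over the blocks and use Lemma~\ref{lem:spill}. As $\alpha/m=\beta/(m-1)\le1-\beta$, the resulting bound is largest for exactly $k$ switches. With $H$ the binary entropy, the regret is therefore at most
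\[
\log m+k\log(m-1)+(n-1)H(\beta)-\alpha n+(A+\kappa K_0)/\lambda.
\]
Since $K_0\le1+\alpha n$, the last two terms add up to at most $A+2\sqrt{AK_0}+1$. Also, $A+\log m+k\log(m-1)\le m\log N+(k+1-m)\log(m-1)$.

Finally, we count the sequences with exactly $k$ switches whose first $m$ blocks have distinct experts:
\[
|\mathcal C|~\ge~\binom{n-1}k\frac{N!}{(N-m)!}(m-1)^{k+1-m}
~\ge~\frac{e^{(n-1)H(\beta)}}{\sqrt{8k}}\Bigl(\frac Ne\Bigr)^m(m-1)^{k+1-m}.
\]
Taking logarithms completes the proof.
\end{proof}

\section{Limits on Efficient Strategies}\label{sec:limits}

We call a strategy \emph{efficient} if it computes its predictions in polynomial time from the parameters of the problem, the past outcomes, and the past and current forecasts of the experts. Outcome spaces are finite and forecasts are given as tables. The strategy may announce any distribution, not only a mixture of the forecasts.

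We first show how a strategy yields a statistical test, and then apply this to two planted problems. We call a planted problem \emph{hard} if no randomised polynomial-time test tells its null distribution from its planted distribution with error probability $o(1)$. ``With high probability'' means with probability $1-o(1)$.

\subsection{From Prediction to Testing}

From here on, $r_t(\xi)$ denotes the gain of an expert relative to a fixed baseline. Consider random vectors $r_1,\ldots,r_n\in[0,r_{\max}]^\Xi$ and histories $H_0,\ldots,H_n$, where $H_t$ lists $H_{t-1}$, $r_t$ and possibly other information. Let $n$, $N$ and $r_{\max}$ be polynomial in a size parameter that tends to infinity. We call the law of $H_n$ \emph{fair} if, given $H_{t-1}$, the vector $r_t$ can be sampled in polynomial time and each of its coordinates has mean at most one.

\begin{lemma}\label{lem:test}
Fix a fair law. There are a polynomially bounded $M$ and a randomised polynomial-time procedure that turns $H_n$ into expert forecasts and data $x^n$, with the following properties.
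\begin{enumerate}
\item If $H_n$ has the fair law, then for any strategy $P$ the statistic $\Phi:=\log(M^nP(x^n))$ satisfies $\Pr(\Phi\ge s)\le e^{-s}$.
\item For every $H_n$ in the support of the fair law, with high probability
\[
M^nP_{\xi^n}(x^n)=(1+1/n)^{-n}\prod_tr_t(\xi_t)\qquad\text{for all }\xi^n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The outcome space is $\{0,1,\ldots,M\}$. In round $t$ draw $x_t$ uniformly from $[M]$ and put $r^{(x_t)}:=r_t$. For all other $x\in[M]$ draw $r^{(x)}$ independently from the fair conditional law of $r_t$ given $H_{t-1}$. Expert $\xi$ assigns probability $r^{(x)}(\xi)/((1+1/n)M)$ to each $x\in[M]$ and the remainder to $0$. If these numbers add up to more than one, it assigns all mass to $0$ instead. By Hoeffding's inequality and a union bound, with high probability this never happens if $M$ is a large enough polynomial. This proves the second claim.

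Under the fair law, the $M$ vectors are independent and identically distributed given the past, whatever the value of $x_t$. So $x_t$ is independent of everything that the strategy has seen. Hence $\E[M^nP(x^n)]\le1$, and the first claim is Markov's inequality.
\end{proof}

\subsection{The Price per Switch}

\subsubsection{Planted Consensus}

Let $\mu\to\infty$, and let $\Sigma$ be an alphabet. We observe a table with $\mu^3$ rows and $W:=\lceil\mu^{6/5}\rceil$ columns. Each entry is independently filled with probability $p:=1/\lceil\mu^{4/5}\rceil$, and is blank otherwise. Under the null distribution the filled entries are independent and uniform on $\Sigma$. Under the planted distribution there is a uniformly random hidden word $\sigma\in\Sigma^W$, and each row is independently \emph{special} with probability $\mu^{-2}$. The filled entries of a special row are copied from $\sigma$. The other rows are as before.

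\begin{hypothesis}\label{hyp:consensus}
Planted consensus is hard for alphabets of size $\mu^{o(1)}$.
\end{hypothesis}

The special rows form a small hidden set with unusually few neighbours among the pairs (column, symbol), so the problem is a relative of the unbalanced expansion problem of \cite{abw}. We do not know how to derive its hardness from an established conjecture. It does satisfy the usual criterion for such problems, which is that low-degree polynomials fail \cite{kwb}.

\begin{proposition}
Let $|\Sigma|=\mu^{o(1)}$, and let $f$ be a sum of functions that each depend on at most $D:=\mu^{1/10}$ rows. Then
$|\E_{\textnormal{planted}}f-\E_{\textnormal{null}}f|\le O(\mu^{-1/2})\sqrt{\operatorname{Var}_{\textnormal{null}}f}$.
\end{proposition}

\begin{proof}
Let $L_\sigma$ be the likelihood ratio of a special row to a null row. The likelihood ratio of the table is $\E_\sigma\prod_j\bigl(1+\mu^{-2}(L_\sigma(\text{row }j)-1)\bigr)$. When we expand the product, the terms for different sets of rows are orthogonal under the null distribution, and those with more than $D$ rows are orthogonal to $f$. By the Cauchy--Schwarz inequality it suffices to show that
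\begin{equation}\label{eq:lowdeg}
\sum_{1\le t\le D}\binom{\mu^3}t\mu^{-4t}\,\E_{\sigma,\sigma'}(U-1)^t=O(1/\mu),
\end{equation}
where $U:=\E_{\textnormal{null}}[L_\sigma L_{\sigma'}]$ and $\sigma'$ is an independent copy of $\sigma$. We have $U=\prod_{e\le W}(1+X_e)$, where the $X_e:=p(|\Sigma|\one{\sigma_e=\sigma'_e}-1)$ are independent, with mean zero and variance at most $p^2|\Sigma|$. For large $\mu$ and $t\le D$ we have $t|X_e|\le1$, so
\[
\E U^t\le\bigl(\E e^{tX_1}\bigr)^W\le\exp\bigl(Wt^2p^2|\Sigma|\bigr)\le2.
\]
Hence $\E|U-1|^t\le1+\E U^t\le3$, and \eqref{eq:lowdeg} follows.
\end{proof}

\subsubsection{A Lower Bound}

\begin{theorem}\label{thm:hard1}
Assume Hypothesis~\ref{hyp:consensus}, and let $c<1$ and $C$ be positive constants. No efficient strategy $P$, even one that is given $m$, $n$ and $\alpha$, guarantees
\[
-\log P(x^n)+\log P_{\alpha,S}(x^n)~\le~c\,\hat K\log\log m+C\bigl(\hat K+K_0+m\log(Nn)\bigr)
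\]
for all large $m$, all experts, all data and all pools $S$ of size $m$.
\end{theorem}

In the construction, each expert plays double or nothing until it loses, which is a fair game. But the members of the pool play in teams, and a team loses all at once at a hidden moment. Just before that moment, winning streaks of about $\log m$ different lengths contribute equally to the weight of the team, which is therefore about $\log m$ times its usual value. Fixed share passes on part of this peak to the next team, which enters at the same hidden moment.

\begin{proof}
Let $B:=\lfloor\frac1{10}\log_2\mu\rfloor$, $g:=\lceil\log B\rceil$ and $\Sigma:=[B]^{g+1}$, so that $|\Sigma|=\mu^{o(1)}$. Let $m:=4\mu$ and $J:=gW$.

\emph{Construction.} There is one expert for each row, and there are $m$ \emph{safe} experts with $r_t\equiv1$. Each column gives rise to an episode, which consists of periods $0,\ldots,g$ of $B$ rounds each. Thus $n=(g+1)BW\le2BJ$.

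Consider a row and a column. If the entry is blank, the expert has gain $0$ throughout the episode. If it is $(\tau_0,\ldots,\tau_g)$, draw a team number $i\in[g]$ uniformly and a length $\ell\ge0$ with probability $2^{-\ell-1}$. If $\ell\ge\tau_i$, treat the entry as blank. Otherwise the expert joins team $i$, and its gain is
\begin{itemize}
\item $gB/(2p)$ in round $\tau_{i-1}$ of period $i-1$, which we call its \emph{entrance};
\item $1$ after the entrance and before round $\tau_i-\ell$ of period $i$;
\item $2$ in rounds $\tau_i-\ell,\ldots,\tau_i-1$ of period $i$;
\item $0$ in all other rounds of the episode.
\end{itemize}
The history records the gains, and at an entrance it also records the number $\tau_i-\ell$.

\emph{The null distribution.} Different entries are independent. An entrance takes place with probability at most $p$, and is then uniform over $gB$ rounds. So if it has not yet happened, its conditional probability in the current round is at most $p/((1-p)gB)\le2p/(gB)$. Given the entrance and $\tau_i-\ell$, the law of $\tau_i$ is proportional to $2^{-\tau_i}$ on the range from that recorded number to $B$. So each doubling succeeds with conditional probability at most $1/2$. All these conditional laws are explicit, and hence the law of the history is fair. We apply Lemma~\ref{lem:test} and declare the table planted if $\Phi\ge J$. Under the null distribution this has probability at most $e^{-J}$.

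\emph{The planted distribution.} With high probability there are at most $2\mu$ special rows. Let $S$ consist of their experts, filled up to size $m$ with safe experts. Define
\[
G(s,t):=\frac1m\sum_{\xi\in S}\prod_{j=s}^tr_j(\xi),\qquad
Z(\psi):=\sum_{1=s_1<\cdots<s_K\le n}\psi^{K-1}\prod_{j=1}^KG(s_j,s_{j+1}-1),
\]
where the second sum also ranges over $K$, and $s_{K+1}:=n+1$. If $\psi=\alpha/(1-\alpha)$, then by Lemma~\ref{lem:test}, with high probability,
\begin{equation}\label{eq:Z}
M^nP_{\alpha,S}(x^n)=(1+1/n)^{-n}(1-\alpha)^{n-1}Z(\psi),\qquad
\hat K-1=\frac{\mathrm d\log Z}{\mathrm d\log\psi}.
\end{equation}

Condition on $\sigma$, and consider team $i$ of an episode whose hidden symbol is $(\tau_0,\ldots,\tau_g)$. Its special members all enter in the same round, and they all drop to zero in the round in which the special members of team $i+1$, if $i<g$, enter. Let $Y$ be the sum of $2^\ell$ over the special members of team $i$. It is a sum of independent variables in $[0,\mu^{1/10}]$, one for each row, with mean $\mu p\tau_i/(2g)\ge\mu^{1/5-o(1)}$. By the Chernoff bound, with high probability $Y$ is within a factor two of its mean for all $J$ teams.

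From its entrance up to the round before it drops to zero, the team contributes $gBY/(2pm)$ to $G$. This lies between $B\tau_i/32$ and $B^2/8$. The safe experts contribute between $1/2$ and $1$ to every $G(s,t)$.

For a lower bound on $Z$ we keep one term. Its draw times are time $1$, the $J$ entrances of the teams, and round $\tau_g$ of period $g$ of each episode. For $\psi\le1$ this gives
\[
Z(\psi)~\ge~\frac12\prod_{\text{episodes}}\left(\frac\psi2\prod_{i=1}^g\frac{\psi B\tau_i}{32}\right).
\]
The variables $\log\tau_i$ are independent, lie in $[0,\log B]$ and have mean at least $\log B-1$. So with high probability their sum is at least $J(\log B-2)$. Now choose $\alpha$ such that $\psi=1/(B\log B)$. Since $\log(2/\psi)=O(g)$,
\begin{equation}\label{eq:Zlow}
\log Z(\psi)~\ge~J\bigl(\log B-\log\log B-O(1)\bigr).
\end{equation}

To control $\hat K$ we also need an upper bound on $Z$. Every row expert that enters has a gain of zero later in the same episode, and the teams that entered before time $s$ contribute at most $\sum Y/m\le pB\le1$ to $G(s,t)$, where the sum is over the teams of that episode. Hence $G(s,t)\le B^2$ if $s$ is one of the $J$ entrances, and $G(s,t)\le2$ otherwise. Summing over all sets of draw times,
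\[
Z(1/B)\le B^2(1+2/B)^n(1+B)^J,\qquad\text{so}\qquad
\log Z(1/B)\le J\bigl(\log B+O(1)\bigr).
\]
The function $\log Z$ is convex in $\log\psi$. By \eqref{eq:Z} and \eqref{eq:Zlow},
\[
\hat K-1~\le~\frac{\log Z(1/B)-\log Z(\psi)}{\log\log B}~\le~(1+o(1))J.
\]

Finally, $\alpha n\le2J/\log B$, $m\log(Nn)=o(J)$ and $\log\log m=\log B+O(1)$. If $P$ had the stated guarantee, then \eqref{eq:Z} and \eqref{eq:Zlow} would give $\Phi\ge(1-c-o(1))J\log B\ge J$ with high probability. Our test would then contradict the hypothesis.
\end{proof}

\subsection{The Price in the Worst Case}

\subsubsection{Planted Dense Subhypergraphs}

Fix constants $d\ge2$, $0<a<b<d-1$ and $0<\gamma<1/2$. We observe a $d$-uniform hypergraph on $\nu$ vertices. Under the null distribution each hyperedge is present independently with probability $\nu^{-b}$. Under the planted distribution each vertex is first marked independently with probability $\nu^{\gamma-1}$, and hyperedges that consist of marked vertices have probability $\nu^{-a}$ instead.

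\begin{hypothesis}[Planted dense subhypergraph conjecture]\label{hyp:pds}
This problem is hard if $a>b\gamma$.
\end{hypothesis}

The threshold is the log-density threshold of \cite{bccfv}. Dhawan, Mao and Wein \cite[Theorem 2.2]{dmw} prove that no polynomial of degree $\nu^{o(1)}$ weakly separates the two distributions when $a>b\gamma$.

\subsubsection{A Lower Bound}

\begin{theorem}\label{thm:hard2}
Assume Hypothesis~\ref{hyp:pds}, and let $C$ be any constant. No efficient strategy has regret at most
\[
V+\tfrac1{10}\sqrt{km\log N}
\]
on all problems with $k\ge Cm\log N$ and $n\ge2k+1$.
\end{theorem}

Since $C$ is arbitrary, this also excludes regret $V+O(m\log N)$. In the construction, almost every block is predicted by a member of a hidden pool. Its members are right slightly more often than the other experts, but each of them could just have been lucky.

\begin{proof}
Let $d\ge\max\{2^{20},64C\}$ be a power of four, and let $\delta:=d^{-1/2}$. Take $b=d-2$, $a=(d-3/2)/4$ and $\gamma=1/4+1/(8d)$, so that $a>b\gamma$. Let $R=2^h$ be the largest power of two with $R^4\le\nu$. Put
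\[
N:=R^{23},\qquad k+1:=Rh/2,\qquad m:=\bigl\lceil(1+h^{-1/2})\,2R/d\bigr\rceil,
\]
and let $n\ge2k+1$ be polynomial in $R$. Since $92\log2<64$, for large $R$ we have
\begin{equation}\label{eq:mlogN}
m\log N\le64\delta^2k.
\end{equation}

\emph{Construction.} Keep $R^4$ vertices and identify them with pairs of a \emph{region} in $[R]$ and a \emph{label} in $\{0,1\}^{3h}$. Keep the hyperedges on these vertices that meet $d$ distinct regions, in random order. Under both distributions there are at most $R^8$ of them with high probability; otherwise the test answers arbitrarily. For each hyperedge and each of its vertices, toss a fair coin, called the \emph{sign}. The signed label is the label if the sign is $0$, and its complement if the sign is $1$.

Cut $[n]$ into $k+1$ nonempty blocks uniformly at random. Let the blocks \emph{visit} independent uniform regions $e_0,\ldots,e_k$.

Each hyperedge gets a group of $R^{15}$ experts, which \emph{touch} its $d$ regions. An expert has one bit for each block that visits a region it touches. One random expert in each group is \emph{genuine}: its bit at the $j$th visit to a region is the $j$th bit of the signed label, for $j\le3h$. All other bits are independent and equal $1$ with probability $(1-\delta)/2$. We fill up to $N$ experts with experts that touch nothing.

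Let $C_{-1}:=\emptyset$, and let $C_i$ be the set of experts outside $C_{i-1}$ that have a bit $1$ for block $i$. Let $\phi_t$ be the probability that a block starts at time $t$, given the earlier starting times. During block $i$, the experts outside $C_i$ have gain $0$, and the experts in $C_i$ have gain
\[
r_t=\frac{2R}{d(1-\delta)\phi_t}\quad\text{in its first round,}\qquad
r_t=\frac1{1-\phi_t}\quad\text{in its other rounds.}
\]
The history $H_0$ lists the regions that each expert touches. Later histories add the starting times, regions and bits of the blocks so far. A sequence that follows a member of $C_i$ in each block $i$ has
\begin{equation}\label{eq:gain}
\prod_tr_t(\xi_t)=\binom{n-1}k\left(\frac{2R}{d(1-\delta)}\right)^{k+1}.
\end{equation}

\emph{The null distribution.} If \emph{all} bits were independent with mean $(1-\delta)/2$, the law of the history would be fair. Indeed, an expert in the current set $C_i$ has a nonzero gain only if the block continues, and any other expert has a nonzero gain with probability at most $\phi_t(d/R)(1-\delta)/2$. We show that the actual law is within total variation distance $o(1)$ of this one.

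Given their number, the hyperedges are a uniform sample without replacement from $\Theta(R^{4d})$ candidates. At a cost of $o(1)$ we may sample with replacement, and then the signed labels are independent and uniform given the regions. Condition on the regions of the hyperedges and on the blocks. The likelihood ratio of the bits of one group, relative to the fair law, is an average of $R^{15}$ independent variables of mean one. Each has second moment at most $(1-\delta^2)^{-3dh}\le4^{3h}=R^6$. So the $\chi^2$ divergence of a group is at most $R^{-9}$, and the relative entropy of all groups together is at most $1/R$. Pinsker's inequality gives the claim.

We apply Lemma~\ref{lem:test} and declare the hypergraph planted if $\Phi\ge\delta k/10$. Under the null distribution this has probability $o(1)$.

\emph{The planted distribution.} We show that with high probability some sequence in $\mathcal C$ satisfies \eqref{eq:gain}. No region is visited more than $3h$ times, except with probability at most $R(e/6)^{3h}=o(1)$. A region contains $\Omega(R^{1/(2d)})$ marked vertices in expectation, so with high probability we can select a marked vertex in each region.

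A hyperedge on selected vertices, together with its signs, is a $d$-subset of $[R]\times\{0,1\}$. A subset of $[R]\times\{0,1\}$ of size at least $2R/h^2$ meets at least $R/h^2$ regions. It therefore contains $\Omega((R/h^2)^d)$ candidates with distinct sets of regions, and these are present independently with probability $2^{-d}\nu^{-a}=\Omega(R^{3/2-d})$. The probability that none is present is at most $\exp(-R^{3/2-o(1)})$. By a union bound over the $4^R$ subsets, a maximal family of disjoint signed hyperedges on the selected vertices leaves fewer than $2R/h^2$ elements uncovered. Fix such a family without looking at the blocks, and put its at most $2R/d$ genuine experts in the pool.

If $(e_i,0)$ and $(e_i,1)$ are both covered, then two pool members have complementary bits for block $i$. The one with bit $1$ lies in $C_i$, provided that neither of them touches $e_{i-1}$. There are at most $3h\cdot2R/h^2$ blocks whose region is not covered twice. The expected number of other blocks for which the proviso fails is at most $2dk/R\le dh$. So with high probability $O(R/h)$ blocks are exceptional.

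With high probability no $C_i$ is empty. This is because every region is touched by some group, and each expert in that group other than the genuine one independently has, with probability at least $1/5$, a bit $1$ for block $i$ and no bit $1$ for block $i-1$. We add a member of $C_i$ to the pool for each exceptional block $i$. The pool then has size $2R/d+O(R/h)\le m$, as required.

A sequence in $\mathcal C$ can be specified by a pool, $k$ cut points and $k+1$ pool members, so
\[
V\le m\log N+\log\binom{n-1}k+(k+1)\log m.
\]
If $P$ had the stated regret, then Lemma~\ref{lem:test}, \eqref{eq:gain} and \eqref{eq:mlogN} would give
\begin{align*}
\Phi&~\ge~(k+1)\log\frac{2R}{dm(1-\delta)}-m\log N-\tfrac1{10}\sqrt{km\log N}-1\\
&~\ge~\delta k\bigl(1-64\delta-\tfrac8{10}-o(1)\bigr)~\ge~\delta k/10
\end{align*}
with high probability. Our test would then contradict the hypothesis.
\end{proof}

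\section{Conclusion}

The Bayesian way to give fixed share a long-term memory is to mix over pools, and no small HMM can imitate this. Capped share imitates it in nearly linear time, by letting each expert put weight to sleep at a ladder of caps. On every data sequence its loss exceeds that of fixed share with the best parameters by a one-off cost plus $\log\log m+O(1)$ per switch. The upper bounds use the forecasts only through the numbers $p_t(\xi)$, so they apply to any $\eta$-mixable loss when $p_t(\xi)$ is replaced by $\exp(-\eta\cdot\text{loss})$ and the bounds are divided by $\eta$.

Subject to the two hypotheses, we have found the price of polynomial running time for both benchmarks. It is $(1+o(1))\log\log m$ per switch relative to the Bayesian mixture, and of order $\sqrt{km\log(N/m)}$ in total relative to the minimax regret.

The lower bounds exclude better guarantees that hold for all values of the parameters. They do not apply to each choice of parameters separately, and they cannot, since the Bayesian mixture itself runs in polynomial time once $n\ge N^m$. Our hard instances have about $m^{6/5}$ switches in Theorem~\ref{thm:hard1}, and an arbitrarily large constant times $m\log N$ switches in Theorem~\ref{thm:hard2}. It remains open how the price falls as the number of switches grows further, and whether Hypothesis~\ref{hyp:consensus} follows from an established conjecture.

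\end{document}
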